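# Rate of divergence and optimality of the nonparametric likelihood ratio test for mixtures with monotone likelihood ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nonparametric likelihood ratio test (NPLRT) of a given finite mixture, such as a single component, against arbitrary mixtures of a regular kernel with monotone likelihood ratio. The parameter space may be unbounded. We prove that one packing number, $N_n\le 2+\log_2 n$, governs the problem. When $N_n\to\infty$, the null statistic has exact order $N_n$ and is asymptotically normal. The minimax squared Hellinger separation has order $\sqrt{N_n}/n$, and the NPLRT attains it with constants that do not depend on the kernel. The two-component statistic grows like $\log N_n$, and the test based on it is not rate optimal. The order of $N_n$ is $\sqrt{\log n}$ for Gaussian mixtures, $\sqrt{\log n/\log\log n}$ for Poisson mixtures, $\log\log n$ for geometric mixtures, and $\log n$ for gamma and logistic mixtures.

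*Keywords:* likelihood ratio test; minimax testing; mixture models; rate of divergence; total positivity

## 1. Introduction

Let $\varphi_\theta$, $\theta\in\Theta$, be positive densities with respect to a $\sigma$-finite measure on a subset of $\mathbb R$. Here $\Theta$ is an interval and $\varphi_\theta(x)$ is continuous in $\theta$. A distribution $G$ on $\Theta$ gives the mixture
$$f_G(x)=\int\varphi_\theta(x)\,dG(\theta).$$
Fix $G_0$ with finite support $S_0$ and put $f_0=f_{G_0}$. Let $\mathscr F_n=\{f_G:G(\Theta_n)=1\}$ for Borel sets $S_0\subset\Theta_n\subset\Theta$. The leading case is a point mass $G_0$ with $\Theta_n=\Theta$. Given an i.i.d. sample from $f$, the NPLRT of $H_0:f=f_0$ against $f\in\mathscr F_n\setminus\{f_0\}$ rejects when
$$\Lambda_n=\sup_{f\in\mathscr F_n}\sum_{i=1}^n\log\frac{f(X_i)}{f_0(X_i)}\tag{1.1}$$
exceeds its null $(1-\alpha)$-quantile $q_{n,\alpha}$.

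How large is $\Lambda_n$, and how good is the test? Hartigan [11] found that the statistic diverges for Gaussian mixtures. Its two-component version has order $\log\log n$ for Gaussian and gamma kernels (Bickel and Chernoff [3]; Liu and Shao [16]; Liu, Pasarica and Shao [15]). For the Gaussian NPLRT, Jiang and Zhang [12] proved the bound $(\log n)^2$, and consistency at squared Hellinger distances of larger order than $(\log n)^2/n$. In [13] they placed the rate between $\sqrt{\log n}$ and $\log n$, the upper bound requiring a restricted $\Theta_n$. They left the exact rate open and raised the case of Poisson mixtures.

For compact $\Theta$, limit laws in Gaussian and Poisson models are given by Azaïs, Gassiat and Mercadier [1] and Zhang and Volgushev [21]; see also Gu, Koenker and Volgushev [9]. The recent structural results of Han, Shen and Wu [10] also assume compactness. The analyses in [1, 10, 13, 21] use orthogonal polynomials special to the kernel. As for optimality, Wei, Wainwright and Guntuboyina [20] showed in the Gaussian sequence model that the likelihood ratio test is minimax for some convex cones and not for others. We know of no corresponding result for mixtures over an unbounded parameter space.

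We answer both questions for all kernels that satisfy the following conditions. Let $\theta_-\le\theta_+$ be the extreme points of $S_0$, and let $L_\theta=\varphi_\theta/f_0$.

**(A)** For $\theta<\eta$, the ratio $\varphi_\eta(x)/\varphi_\theta(x)$ is nondecreasing in $x$.

**(B)** For some $\delta>0$, $L_\theta(x)$ is three times continuously differentiable in $\theta$ on $\Theta_0=\Theta\cap[\theta_--\delta,\theta_++\delta]$. There, $L_\theta$ and these derivatives are bounded in absolute value by a function $F$ with $\int F^4f_0<\infty$.

**(C)** There is a bounded $\psi$ with $\int\psi f_0=0$ and $\int\psi\varphi_\theta\ge\operatorname{dist}(\theta,S_0)^2\wedge1$ for all $\theta$.

Conditions (B) and (C) express smoothness and second-order identifiability at the null. Outside $\Theta_0$, $L_\theta$ need not be square integrable. Section 6.3 verifies the conditions for one-parameter exponential families and discusses log-concave location families.

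We work on the quantile scale. Write $X_i=F_0^{-1}(U_i)$, where $F_0$ is the null distribution function and $U_i$ is randomized at its jumps, and regard functions of $x$ as functions of $u\in(0,1)$. Then $U_i$ has density $f/f_0$. Let $\mathbb P$ be the uniform law and $\mathbb P_n$ the empirical law. Norms $\|\cdot\|_p$ and inner products refer to $\mathbb P$, with $\|\cdot\|=\|\cdot\|_2$. Put $d^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Constants $C$ are universal, constants $K$ depend only on the kernel and $G_0$, and both may change from line to line.

Call $\theta$ *upper* if $\theta\ge\theta_+$, *lower* if $\theta\le\theta_-$, and *outer* in either case. By (A), $L_\theta$ is nondecreasing for upper $\theta$ and nonincreasing for lower $\theta$. For $0<\tau<1$, the *censored* version $g^{(\tau)}$ of a nondecreasing function $g$ replaces its values on $(1-\tau,1)$ by their average. For nonincreasing $g$ we use $(0,\tau)$ instead. Let $g^{(0)}=g$, and define
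$$a_{\theta,\tau}=L_\theta^{(\tau)}/\|L_\theta^{(\tau)}\|.$$
Points on the same side are *separated* if $\langle a_{\theta,\tau},a_{\eta,\tau}\rangle\le1/2$ for each pair of them. Let $\mathcal N_+(A,\tau)$ and $\mathcal N_-(A,\tau)$ be the largest numbers of separated upper and lower points in $A$. Put $\mathcal N=\mathcal N_++\mathcal N_-$ and
$$N_n=\mathcal N(\Theta_n,1/n).\tag{1.2}$$

**Theorem 1.** *Assume (A)–(C).*

(i) *We have $2\le N_n\le2+\log_2n$, and $\Lambda_n=O_P(N_n)$ under $H_0$.*

*Suppose also that $N_n\to\infty$, and let $0<\alpha<\beta<1$.*

(ii) *There are $\mu_n,\sigma_n$, with $N_n/36\le\mu_n\le CN_n$ and $\mu_n\le\sigma_n^2\le2\mu_n$ for large $n$, such that under $H_0$*
$$(\Lambda_n-\mu_n)/\sigma_n\ \xrightarrow{d}\ N(0,1).$$

(iii) *For large $n$, the level $\alpha$ NPLRT has power at least $\beta$ at every $f\in\mathscr F_n$ with $nd^2(f,f_0)\ge C_{\alpha,\beta}\sqrt{N_n}$.*

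(iv) *For large $n$, every level $\alpha$ test has power less than $\beta$ at some $f\in\mathscr F_n$ with $nd^2(f,f_0)\ge c_{\alpha,\beta}\sqrt{N_n}$.*

*The positive constants $c_{\alpha,\beta}$ and $C_{\alpha,\beta}$ depend only on $\alpha$ and $\beta$.*

Thus the NPLRT, which has no tuning parameter, is minimax rate optimal for every such kernel.

Section 2 develops the geometry that replaces polynomial expansions. Sections 3 and 4 prove parts (i) and (ii), and Section 5 proves (iii) and (iv). Section 6 discusses consequences, the two-component test and examples. The remaining proofs are in Section 7.

## 2. The geometry of censored likelihood ratios

Statements about upper points have mirror images for lower points, which we use without comment. For nonnegative functions, write $b\prec b'$ if $b(u)b'(v)\ge b(v)b'(u)$ whenever $u<v$. Let $e_\tau=\tau^{-1/2}1_{(1-\tau,1)}$. Censoring replaces the tail values of $L_\eta/L_\theta$ by a weighted average of them. Hence (A) gives
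$$1\prec a_{\theta,\tau}\prec a_{\eta,\tau}\prec e_\tau,\qquad\theta_+\le\theta\le\eta.$$

**Lemma 1.** *If $b_1\prec b_2\prec b_3$ are unit vectors, then $\langle b_1,b_3\rangle\le\langle b_1,b_2\rangle\langle b_2,b_3\rangle$.*

This is the composition formula of Karlin [14]: the right side minus the left side equals
$$\iint_{u<v}\{b_1(u)b_2(v)-b_1(v)b_2(u)\}\{b_2(u)b_3(v)-b_2(v)b_3(u)\}\,du\,dv\ge0.$$
Consequently, inner products decrease as points move apart. If $a_1,\dots,a_m$ correspond to separated upper points in increasing order, then
$$\langle a_j,a_k\rangle\le2^{-|j-k|},\qquad\langle1,a_j\rangle\le2^{1-j},\qquad\langle a_j,e_\tau\rangle\le2^{j-m}.\tag{2.1}$$
In particular $\sqrt\tau=\langle1,e_\tau\rangle\le2^{1-m}$, which gives the bound on $N_n$ in Theorem 1.

In the next lemma, $Z$ is one of three processes. It may be $\sqrt n(\mathbb P_n-Q)$ for a sample from a law $Q$, or the Rademacher process $R(b)=n^{-1/2}\sum_i\epsilon_ib(U_i)$ of that sample. With $Q=\mathbb P$, it may also be the centered Gaussian process $W$ with covariance $\langle\cdot,\cdot\rangle$.

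**Lemma 2.** (i) *We have $E\sup_IZ(b1_I)^2\le CQb^2$, the supremum being over intervals. If $y$ is unimodal with values in $[0,1]$, then $|Z(by)|\le\sup_I|Z(b1_I)|$.*

(ii) *Let $A$ be a finite set of outer points, $a_\theta=a_{\theta,\tau}$ and $N=\mathcal N(A,\tau)$. Then $A$ splits into at most $N$ blocks of consecutive points with the following properties. In a block with end points $\theta',\theta''$ we have $a_\theta\le4(a_{\theta'}+a_{\theta''})$, and for any function $w$,*
$$E\max_{\theta\in\mathrm{block}}Z(a_\theta w)^2\le C\max_{\theta\in A}Q(a_\theta^2w^2).$$

(iii) *For $v_c=\sum_{\theta\in A}c_\theta a_\theta$ with $c\ge0$, we have $|c|_1\le\sqrt{2N}\,\|v_c\|$ and*
$$E\sup_{\|v_c\|\le1}Z(v_cw)^2\le CN\max_{\theta\in A}Q(a_\theta^2w^2).$$

The packing number depends only weakly on the level of censoring.

**Lemma 3.** *Let $0\le\sigma<\tau<1$, and let $A$ be a set of upper points on which $\kappa_\theta=\|L_\theta^{(\sigma)}\|/\|L_\theta^{(\tau)}\|$ is finite. Then $\kappa_\theta$ is nondecreasing. With $\kappa=\sup_A\kappa_\theta$, each of $\mathcal N_+(A,\sigma)$ and $\mathcal N_+(A,\tau)$ is at most twice the other plus $2\log_2\kappa$. If $\sigma>0$, then $\|g^{(\sigma)}\|\le\sqrt{\tau/\sigma}\,\|g^{(\tau)}\|$ for every nondecreasing $g\ge0$.*

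## 3. Upper bound on the rate of divergence

For positive $h$, put
$$\ell(h)=\sum_{i=1}^n\log h(U_i)-n(\mathbb Ph-1),\qquad D(h)=n\|\sqrt h-1\|^2.$$
Let $L_G=f_G/f_0$, so that $D(L_G)=nd^2(f_G,f_0)$. Let $\Lambda(A)$ be the supremum of $\ell(L_G)$ over distributions $G$ on $A$. Since $\ell(h)\le\ell(h/\mathbb Ph)$, we have $\ell(h)\le\Lambda(A)$ also for unnormalized mixtures $h$ over $A$.

We may work with finite parameter sets. Indeed, $L_\theta(u)\le F(u)+1/\{u\wedge(1-u)\}$ for all $\theta$, so $\Lambda_n$ is finite. By continuity in $\theta$, it is the increasing limit of $\Lambda(A)$ along a fixed sequence of finite sets. Choose a finite $A_n$, with $S_0\subset A_n\subset\Theta_n$, such that
$$\mathcal N(A_n,1/n)=N_n,\qquad P_{H_0}\{\Lambda_n>\Lambda(A_n)+1/n\}\le4^{-n}.\tag{3.1}$$

Split a mixture $h=L_G$ as $h=h_0+g_++g_-$. The three terms are the integrals of $L_\theta\,dG(\theta)$ over $\Theta_0$, above $\Theta_0$ and below $\Theta_0$. Dots denote derivatives in $\theta$.

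**Lemma 4.** *Let $\varepsilon=\|\sqrt h-1\|$ and $\omega(x)=x^2/(1+x)$. Then $h_0-1$ lies in $K\varepsilon$ times the closed absolutely convex hull of $\{L_s,\dot L_s,\ddot L_t:s\in S_0,\ t\in\Theta_0\}$. Moreover,*
$$|h_0-1|\le K\varepsilon F,\qquad\mathbb Pg_\pm\le K\varepsilon,\qquad\mathbb P\omega(g_\pm)\le K\varepsilon^2.$$

For finite $A\supset S_0$, let $\mathscr H(A,r)$ be the set of $h=(1+L_G)/2$ with $G(A)=1$ and $D(h)\le r$.

**Lemma 5.** *Let $2\le r<2n$ and $\tau=r/(2n)$. Every $h\in\mathscr H(A,r)$ satisfies $\|g_\pm^{(\tau)}\|\le K\sqrt\tau$. If the sampling law $Q$ has density at most $2$, then*
$$E\sup_{h\in\mathscr H(A,r)}n(\mathbb P_n-Q)\log h\le K\sqrt{r\{\mathcal N(A,1/n)+\log r\}}.$$

**Theorem 2.** *Let $A\supset S_0$ be finite, possibly depending on $n$, and let $\hat h=L_{\hat G}$ attain $\Lambda(A)$. Under $H_0$,*
$$\Lambda(A)+D(\hat h)=O_P\big(\mathcal N(A,1/n)\big).$$

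**Proof of Theorem 2.** We use the standard averaging and peeling argument (van de Geer [19]). Put $N=\mathcal N(A,1/n)$ and $h=(1+\hat h)/2$. Then $D(h)<n$ and $D(\hat h)\le16D(h)$. By concavity and $\log x\le2(\sqrt x-1)$,
$$0\le\Lambda(A)/2\le\ell(h)\le n(\mathbb P_n-\mathbb P)\log h-D(h).\tag{3.2}$$
Lemma 5 and Markov's inequality give
$$P\{r/2<D(h)\le r\}\le K\sqrt{(N+\log r)/r}.$$
For $M\ge2$, summing over $r=2^jMN$, $j\ge1$, yields $P\{D(h)>MN\}\le K\sqrt{(\log M)/M}$. The bound on $\Lambda(A)$ follows from (3.2) and Lemma 5 with $r=MN$. $\square$

Together with (3.1), this proves Theorem 1(i).

## 4. Lower bound and the null distribution

From now on $N=N_n\to\infty$. Write $a_\theta=a_{\theta,1/n}$, and let $b_\theta=L_\theta/\|L_\theta^{(1/n)}\|$ be its uncensored version. For $0<\gamma<1$, define the *core*
$$A_n(\gamma)=\{\theta\in A_n\text{ outer}:\ \mathbb Pa_\theta\le\gamma,\ \|a_\theta\|_\infty\le\gamma\sqrt n\}.$$
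For upper $\theta$, the two conditions read $\langle1,a_\theta\rangle\le\gamma$ and $\langle a_\theta,e_{1/n}\rangle\le\gamma$. So on each side the core consists of consecutive points of $A_n$, and (2.1) gives
$$\mathcal N(A_n\setminus A_n(\gamma),1/n)\le4+4\log_2(1/\gamma).\tag{4.1}$$
For small $\gamma$ the core misses $\Theta_0$, where $\mathbb Pa_\theta\ge1/\|F\|$. By Hölder's inequality,
$$\mathbb P(Fa_\theta)\le\|F\|_4\|a_\theta\|_1^{1/2}\|a_\theta\|^{1/2}\le K\sqrt\gamma,\qquad\theta\in A_n(\gamma).\tag{4.2}$$

One side of $A_n$, say the upper, contains at least $N/2$ separated points. Delete $2\lceil20\log_2N\rceil$ of them at each end. Call the remaining points $\theta_1<\dots<\theta_m$, and put $a_j=a_{\theta_j}$. For large $n$ we have $N/3\le m\le N$. By (2.1), these points and the inner half of the deleted points lie in $A_n(N^{-20})$. Therefore
$$\langle a_j,a_\theta\rangle\le N^{-20}\quad\text{for all upper }\theta\in A_n\setminus A_n(N^{-20}).\tag{4.3}$$

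**Lemma 6.** *Let $\gamma=\gamma_n$. Suppose the sampling law $Q=Q_n$ has a positive density $h^*$ with $\Delta:=\max_{\theta\in A_n(\gamma)}\|a_\theta(\sqrt{h^*}-1)\|\le1$. Then the sample and $W$ can be defined on one space so that, uniformly in $\theta,\eta\in A_n(\gamma)$,*
$$\sqrt n(\mathbb P_n-Q)a_\theta=W(a_\theta)+O_P(\sqrt\gamma+\Delta\sqrt N),\tag{4.4}$$
$$\mathbb P_n(a_\theta a_\eta)=\langle a_\theta,a_\eta\rangle+O_P(\sqrt\gamma+\Delta).\tag{4.5}$$
*If $h^*\le2$, then also*
$$\sqrt n\,\mathbb P_n|a_\theta-b_\theta|=O_P(\gamma).\tag{4.6}$$

In this section and the next, $\gamma=N^{-20}$. For $c\ge0$ indexed by the core, put
$$v_c=\sum c_\theta a_\theta,\qquad g_c=n^{-1/2}\sum c_\theta b_\theta,\qquad\Gamma_n=\sup_{c\ge0}\{W(v_c)-\|v_c\|^2/2\}.$$
Then $2\Gamma_n$ is the squared length of the projection of a standard normal vector on the polyhedral cone $\{v_c\}$. The maximizing $v_c$ has norm $\sqrt{2\Gamma_n}$, and $E\Gamma_n\le CN$ by Lemma 2(iii).

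**Theorem 3.** *Under $H_0$, on a suitable probability space,*
$$\Gamma_n-o_P(1)\le\Lambda_n\le\Gamma_n+O_P(\log N_n).$$

**Proof of Theorem 3.** Apply Lemma 6 with $h^*=1$. If $\|v_c\|\le N$, then $|c|_1\le\sqrt2N^{3/2}$. By (4.6), replacing $g_c$ with $v_c/\sqrt n$ changes $\ell(1+g_c)$ by $O_P(\gamma|c|_1)$. Since $0\le v_c/\sqrt n\le\gamma|c|_1$, a Taylor expansion with (4.4) and (4.5) gives
$$\sup_{\|v_c\|\le N}\big|\ell(1+g_c)-W(v_c)+\|v_c\|^2/2\big|=O_P(N^{-7}).\tag{4.7}$$
The lower bound follows, because $1+g_c$ is an unnormalized mixture and $\sqrt{2\Gamma_n}=O_P(\sqrt N)$.

With probability tending to one, (4.7) also gives $\ell(1+g_c)\le-1$ whenever $\|v_c\|=N$. Concavity along rays then gives
$$\ell(1+g_c)\le-\|v_c\|/N\quad\text{whenever }\|v_c\|\ge N.\tag{4.8}$$

Write the maximizer over $A_n$ as $\hat h=h_1+g_c$, where $h_1$ collects the points outside the core. By Theorem 2 and (4.1), $\ell(h_1)\le O_P(\log N)$. By Theorem 2 and Lemma 4,
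$$h_1\ge h_0\ge1-K\varepsilon F,\qquad\varepsilon=O_P(\sqrt{N/n}).$$
Since $\max_iF(U_i)=O_P(n^{1/4})$, we have $\varepsilon\max_iF(U_i)=o_P(1)$. Thus, with probability tending to one, $1/h_1\le1+2K\varepsilon F$ at all sample points, and
$$\ell(\hat h)\le\ell(h_1)+\ell(1+g_c)+2K\varepsilon n\mathbb P_n(Fg_c).$$
Lemma 2(ii) and (4.2) give $\mathbb P(F\max_{\rm core}a_\theta)\le KN^{-9}$. Using (4.6), we bound the last term by
$$K\varepsilon\sqrt n\,|c|_1\,\mathbb P_n\big(F\max_{\rm core}a_\theta\big)+O_P(\gamma|c|_1)=O_P(N^{-8})\|v_c\|.$$
By (4.7) and (4.8), the sum of this term and $\ell(1+g_c)$ is at most $\Gamma_n+o_P(1)$. $\square$

**Proof of Theorem 1(ii).** Let $\mu_n=E\Gamma_n$ and $\sigma_n^2=\operatorname{var}\Gamma_n$. To bound $\mu_n$ from below we put weight on separated points with positive scores, as in [13, Theorem 4]. By (2.1), the Gram matrix of $a_1,\dots,a_m$ has operator norm at most $3$. The choice $v=\sum_jW(a_j)_+a_j/3$ therefore gives
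$$\Gamma_n\ge\frac16\sum_jW(a_j)_+^2,\qquad\text{so}\qquad\mu_n\ge\frac m{12}\ge\frac N{36}.$$
Let $Y$ be the squared length of the projection of a standard normal vector on a closed convex cone. Then $2EY\le\operatorname{var}Y\le4EY$, and the standardized $Y$ is within total variation distance $C/\sqrt{EY}$ of $N(0,1)$ (Goldstein, Nourdin and Peccati [7]). Apply this to $Y=2\Gamma_n$, and use Theorem 3 with $\log N=o(\sigma_n)$. $\square$

## 5. Optimality of the NPLRT

Let the sample have density $f\in\mathscr F_n$. Put $h^*=f/f_0$ and $D=D(h^*)$, and let $Q$ be the law of $U_i$. Markov's inequality applied to $e^{-\ell(h^*)/2}$ gives
$$P_f\{\ell(h^*)\le D/2\}\le e^{D/4}\{1-D/(2n)\}^n\le e^{-D/4}.\tag{5.1}$$
The bound $\Lambda_n\ge\ell(h^*)$ alone yields power only when $D$ is of order $N$ or larger. The next theorem shows that the signal adds to the entire null contribution, even for alternatives that are not contiguous.

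**Theorem 4.** *For any sequence $f\in\mathscr F_n$ with $D\le N_n^2$, on a suitable probability space,*
$$\Lambda_n\ge\ell(h^*)+\Gamma_n-o_P(1),$$
*where $\Gamma_n$ has the same law as in Theorem 3.*

**Proof of Theorem 4.** Lemma 6 applies with $\Delta\le\gamma\sqrt D\le N^{-19}$. Let $w=1/h^*$ on $\{h^*\ge1/2\}\cap[1/n,1-1/n]$, and let $w=0$ elsewhere. We have $\mathbb P(h^*<1/2)\le CD/n$ and $Q(w=0)\le2\mathbb P(w=0)+2D/n$. On $\{w>0\}$, we have $h^*(w-1)^2\le6(\sqrt{h^*}-1)^2$. Hence
$$n\mathbb P(w=0)+nQ(w-1)^2\le C(1+D)\le CN^2.\tag{5.2}$$
Now $g_c/h^*\ge v_cw/\sqrt n$, and $\log(1+x)\ge x-x^2/2$ for $x\ge0$. Therefore
$$\begin{aligned}\ell(h^*+g_c)-\ell(h^*)\ge{}&\sqrt n(\mathbb P_n-Q)v_c+\sqrt n(\mathbb P_n-Q)\{v_c(w-1)\}\\&-\sqrt n\,\mathbb P(v_c1_{\{w=0\}})-\tfrac12\mathbb P_n(v_c^2w^2).\end{aligned}$$

We estimate the four terms uniformly over $\|v_c\|\le N$, where $\|v_c\|_\infty\le\sqrt nN^{-18}$.

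- The first is $W(v_c)+o_P(1)$ by (4.4).
- The second is $O_P(N^{5/2}\gamma)$ by Lemma 2(iii) and (5.2).
- The third is $O(N^{-16})$ by (5.2).
- By (5.2), $\mathbb P_n\{v_c^2(w-1)^2\}=O_P(N^{-34})$. So (4.5) gives $\mathbb P_n(v_c^2w^2)=\|v_c\|^2+o_P(1)$.

Finally, $\ell(h^*+g_c)\le\Lambda_n$. Take $c$ to be a maximizer in the definition of $\Gamma_n$. $\square$

**Proof of Theorem 1(iii).** By part (ii), $q_{n,\alpha}\le\mu_n+C_\alpha\sqrt N$ for large $n$, with $C_\alpha$ depending only on $\alpha$. Take any sequence of alternatives with $D\ge M\sqrt N$. Along indices with $D>N^2$, the power tends to one by (5.1). Along the others, Theorem 4, (5.1) and Chebyshev's inequality give, for $M>2C_\alpha+2$,
$$P_f\{\Lambda_n\le q_{n,\alpha}\}\le P\{\Gamma_n-\mu_n\le-(M/2-C_\alpha-1)\sqrt N\}+o(1)\le\frac C{(M/2-C_\alpha-1)^2}+o(1).$$
Choose $M$ so that the last fraction is less than $1-\beta$. $\square$

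For the converse we use alternatives built from $\theta_1,\dots,\theta_m$. Let $c_1,\dots,c_m\in[0,1]$ satisfy $\sum c_j^2\ge1$, and put
$$h_c=1+g_c-\mathbb Pg_c,\qquad\tilde h_c=1+(v_c-\mathbb Pv_c)/\sqrt n.\tag{5.3}$$
Then $h_cf_0\in\mathscr F_n$. The definition of the core gives
$$\|\tilde h_c-1\|_\infty\le N^{-19},\qquad n\|h_c-\tilde h_c\|_1\le2N^{-19}.$$
So samples of size $n$ from $h_c$ and from $\tilde h_c$ are within total variation distance $N^{-19}$. Also,
$$D(\tilde h_c)=(1/4+o(1))\{\|v_c\|^2-(\mathbb Pv_c)^2\},\qquad\|v_c\|^2\ge\sum c_j^2.$$
It follows that, for large $n$,
$$D(h_c)\ge\frac15\sum_jc_j^2.\tag{5.4}$$

**Proof of Theorem 1(iv).** We use a sparse random prior, as is customary in sequence models (Baraud [2]; [20]). Let $k=\lfloor\zeta\sqrt m\rfloor$ for a small $\zeta>0$. Form $k$ disjoint groups of $\lfloor m/k\rfloor$ indices. Choose one index uniformly from each group, independently, and let $c$ be the indicator of the resulting set $S$.

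Let $S'$ be an independent copy of $S$. By (2.1), the null second moment of the averaged likelihood ratio $E_S\prod_i\tilde h_c(U_i)$ is at most
$$E\exp\Big\{\sum_{j\in S}y_j\Big\},\qquad y_j=\sum_{l\in S'}2^{-|j-l|}.$$
Here $y_j\le3$ and $\sum_{j\le m}y_j\le3k$. Condition on $S'$ and use $e^y\le1+7y$ on $[0,3]$. This bounds the expectation by
$$\exp(21k/\lfloor m/k\rfloor)\le\exp(42\zeta^2).$$
Hence the average power of any level $\alpha$ test against the $h_cf_0$ is at most $\alpha+(e^{42\zeta^2}-1)^{1/2}+o(1)$. This is less than $\beta$ for a suitable $\zeta=\zeta(\alpha,\beta)$. By (5.4), each of these alternatives has $D\ge k/5\ge\zeta\sqrt N/10$ for large $n$. $\square$

## 6. Discussion

### 6.1. Implications of the main theorem

Applying Theorem 1 along subsequences shows that $\Lambda_n$ is tight under $H_0$ if and only if $N_n$ is bounded.

For Gaussian mixtures with $\Theta_n=[-M_n,M_n]$, Section 6.3 gives $N_n\asymp1+(M_n\wedge\sqrt{\log n})$, with no restriction on $M_n$. So the lower bound in [13] is the true rate. The upper bound $\log n$ in [13] holds for every kernel considered here, and it is attained by some.

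The condition $nd^2\gg(\log n)^2$ in [12] can be weakened to $nd^2\gg(\log n)^{1/4}$, and no test improves on this uniformly over Gaussian mixtures. For any kernel satisfying (A)–(C), the NPLRT has power tending to one when $nd^2\gg\sqrt{\log n}$. When $N_n$ is bounded, this follows from (5.1). Since all tests are powerless when $nd^2\to0$, the NPLRT attains every detection boundary determined by the polynomial order of $nd^2$. Boundaries of this kind are studied by Donoho and Jin [6] and Cai and Wu [4].

We do not obtain a closed form for $\mu_n$ or sharp minimax constants. As the null is simple, critical values can be simulated.

### 6.2. Comparison with the parametric test

The parametric likelihood ratio test (PLRT) adds a single component to the null. Its statistic is
$$\Lambda_n'=\sup_{0\le p\le1,\ \theta\in\Theta_n}\ell(1-p+pL_\theta).$$

**Theorem 5.** *Assume (A)–(C) and $N_n\to\infty$.*

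(i) *Under $H_0$, $\Lambda_n'/\log N_n\to1$ in probability. Hence $\Lambda_n'/\log\Lambda_n\to1$ in probability.*

(ii) *If $r_n=o(N_n/\log N_n)$, there are $f_n\in\mathscr F_n$ with $nd^2(f_n,f_0)\ge r_n$ at which the level $\alpha$ PLRT has power at most $\alpha+o(1)$.*

Part (i) extends Hartigan's $\log\log n$ rate to general kernels. With (5.1), it shows that the PLRT detects its own alternatives once $nd^2\gg\log N_n$. By part (ii), it can be powerless against general mixtures at which the NPLRT has power tending to one. This agrees qualitatively with the simulations in [13, Section 5.2].

### 6.3. Examples

**Proposition 1.** *Conditions (A)–(C) hold for a one-parameter natural exponential family if $S_0$ is interior to the natural parameter space and the sample space has at least $2|S_0|+1$ support points. Conditions (A) and (C) hold for the location family of any positive log-concave density.*

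For a location family, (B) holds, for instance, if the log density has three bounded continuous derivatives. This covers the logistic kernel.

**Table 1.** Rates for a one-component null and unrestricted mixing distributions

| Kernel | Order of $N_n$ and $\Lambda_n$ | Order of minimax $nd^2$ | $\Lambda_n'\sim$ |
|---|---|---|---|
| Gaussian | $(\log n)^{1/2}$ | $(\log n)^{1/4}$ | $\frac12\log\log n$ |
| Poisson | $(\log n/\log\log n)^{1/2}$ | $(\log n/\log\log n)^{1/4}$ | $\frac12\log\log n$ |
| Geometric | $\log\log n$ | $(\log\log n)^{1/2}$ | $\log\log\log n$ |
| Gamma scale, logistic location | $\log n$ | $(\log n)^{1/2}$ | $\log\log n$ |

To obtain the table, let $x_n=F_0^{-1}(1-1/n)$. Choose an upper $\theta^*$ such that $L_\theta$ is square integrable on $J=[\theta_+,\theta^*]$. Let $\Pi$ be the law with density $\pi=L_{\theta^*}^2f_0/\|L_{\theta^*}\|^2$. Then
$$\tfrac12\mathcal N_+(J,0)+\tfrac12\log_2\Pi(-\infty,x_n)\le\mathcal N_+(\Theta,1/n)\le2\mathcal N_+(J,0)+1+\log_2\frac{nf_0(x_n)}{\pi(x_n)}.\tag{6.1}$$
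Indeed, Lemma 3 applies on $J$ with $\sigma=0$ and $\kappa^{-2}\ge\Pi(-\infty,x_n)$. By (2.1), at most $1-\log_2\langle a_{\theta^*},e_{1/n}\rangle$ separated points lie beyond $\theta^*$. Finally, $\kappa^2/\langle a_{\theta^*},e_{1/n}\rangle^2\le nf_0(x_n)/\pi(x_n)$, because the tail average of $L_{\theta^*}$ is at least $L_{\theta^*}(x_n)$.

Let $\rho$ denote the uncensored inner product $\langle a_{\theta,0},a_{\eta,0}\rangle$.

*Gaussian.* Here $\rho=e^{-(\theta-\eta)^2/2}$. With $\theta^*=x_n/2$, we have $\Pi=N(x_n,1)$ and $nf_0(x_n)\sim x_n$. So $N_n\asymp x_n\asymp\sqrt{\log n}$. For $\Theta_n=[-M_n,M_n]$ with $M_n\le x_n/2$, Lemma 3 applies with $\kappa\le\sqrt2$ and gives $N_n\asymp1+M_n$.

*Poisson with null mean $\lambda_0$.* Here $\rho=e^{-(\lambda-\lambda')^2/(2\lambda_0)}$. With $\lambda^*=\sqrt{\lambda_0x_n}$, the law $\Pi$ is Poisson with mean $x_n$, and $nf_0(x_n)=O(x_n)$. So the upper side contributes order $\sqrt{x_n}$, where $x_n\sim\log n/\log\log n$. On the lower side $\|L_\lambda\|$ is bounded, so (2.1) bounds its contribution by a constant.

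*Geometric, with mass function $(1-q)q^x$ and null $q_0$.* Put $\tanh s=q/\sqrt{q_0}$, so that $\rho=1/\cosh(s-s')$. Take $q^{*2}/q_0=1-1/x_n$. Then $\Pi(-\infty,x_n)\to1-1/e$, $\pi(x_n)\asymp1/x_n$ and $nf_0(x_n)=O(1)$. Both sides of (6.1) have order $\log x_n\asymp\log\log n$. The lower side is again bounded.

*Gamma with shape $\nu$, rate $\lambda$ and null rate $1$.* With $s=\frac12\log(2\lambda-1)$, we have $\rho=\cosh^{-\nu}(s-s')$. The mirror image of (6.1) with $2\lambda^*-1=n^{1/\nu}$ gives a lower bound of order $\log n$. This matches Theorem 1(i).

*Logistic.* Here $\varphi_\theta(x)\asymp e^{-|x-\theta|}$, which gives $\rho\asymp e^{-|\theta-\eta|/2}$ for $\theta,\eta\ge0$. The choice $\theta^*=x_n$ again gives a lower bound of order $\log n$.

## 7. Proofs

**Proof of Lemma 2.** (i) For $W$, and for $R$ given the sample, the first bound follows from Doob's inequality applied to $u\mapsto Z(b1_{(0,u]})$. Symmetrization gives the empirical case. The second bound holds because $y=\int_0^11\{y>t\}\,dt$ and the level sets of $y$ are intervals.

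(ii) Consider the upper points. Start a block at the smallest unused point $\theta'$, and include all later points whose inner product with $a_{\theta'}$ exceeds $1/2$. By Lemma 1, the starting points are separated, and all inner products within a block exceed $1/2$.

Let $\theta''$ be the last point of a block. Choose $u^*$ that bisects the integral of $a_{\theta'}a_{\theta''}$, so that each half exceeds $1/4$. Let $\bar a=a_{\theta'}$ on $(0,u^*]$ and $\bar a=a_{\theta''}$ on $(u^*,1)$. For $\theta$ in the block, $y=a_\theta/\bar a$ is nondecreasing on the first interval and nonincreasing on the second. For $u\le u^*$,
$$\frac{y(u)}4\le y(u)\int_{u^*}^1a_{\theta'}a_{\theta''}\le\int_{u^*}^1a_\theta a_{\theta''}\le1.$$
The symmetric argument applies for $u>u^*$. So $y$ is unimodal with values in $[0,4]$. Apply (i) with $b=\bar aw$.

(iii) Let $t_j$ be the sum of the $c_\theta$ over block $j$. All inner products are nonnegative, so $\|v_c\|^2\ge\sum t_j^2/2$. Both claims follow from (ii) and the Cauchy–Schwarz inequality. $\square$

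**Proof of Lemma 3.** Let $T=(1-\tau,1)$ and $p_\theta=\int_TL_\theta$. Define
$$x=\frac{\int_{T^c}L_\theta L_\eta}{p_\theta p_\eta},\qquad y=\frac{\int_TL_\theta^{(\sigma)}L_\eta^{(\sigma)}}{p_\theta p_\eta},\qquad\chi(\theta,\eta)=\frac{\langle L_\theta^{(\sigma)},L_\eta^{(\sigma)}\rangle}{\langle L_\theta^{(\tau)},L_\eta^{(\tau)}\rangle}=1+\frac{y-1/\tau}{x+1/\tau}.$$
By (A), $x$ is nonincreasing in $\eta$. The densities $L_\eta^{(\sigma)}/p_\eta$ on $T$ increase stochastically with $\eta$ and dominate the uniform law on $T$. So $y$ is nondecreasing in $\eta$, and $y\ge1/\tau$. Thus the symmetric function $\chi$ is at least one and nondecreasing in each argument.

Since $\chi(\theta,\theta)=\kappa_\theta^2$, it follows that $\kappa_\theta$ is nondecreasing, and that for $\theta<\eta$,
$$\frac{\kappa_\theta}{\kappa_\eta}\le\frac{\langle a_{\theta,\sigma},a_{\eta,\sigma}\rangle}{\langle a_{\theta,\tau},a_{\eta,\tau}\rangle}\le\frac{\kappa_\eta}{\kappa_\theta}.$$
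Take $k$ points that are separated at one of the two levels, and keep every second one. Consecutive inner products are now at most $1/4$. At most $\log_2\kappa$ consecutive pairs have $\kappa_\eta/\kappa_\theta>2$. Deleting the right end of each such pair leaves at least $k/2-\log_2\kappa$ points that are separated at the other level.

The last claim follows from $g^{(\sigma)}\le\sigma^{-1}\int_Tg$. $\square$

**Proof of Lemma 4.** By (C) and $\|h-1\|_1\le2\varepsilon$,
$$\int\{\operatorname{dist}(\theta,S_0)^2\wedge1\}\,dG\le\mathbb P\{\psi(h-1)\}\le K\varepsilon.$$
Hence $\mathbb Pg_\pm\le K\varepsilon$ and $\|h_0-1\|_1\le K\varepsilon$.

For $\theta\in\Theta_0$, expand $L_\theta$ to first order at the nearest point of $S_0$, with integral remainder. Since $1=L_{G_0}$, this gives
$$h_0-1=y+\int_{\Theta_0}\ddot L_t\,d\lambda(t).$$
Here $y$ lies in the span of $\{L_s,\dot L_s:s\in S_0\}$, and the measure $\lambda$ has mass at most $K\varepsilon$. So $\|y\|_1\le K\varepsilon$. By equivalence of norms, the coefficients of $y$ in a fixed basis chosen from these functions are at most $K\varepsilon$. This proves the claims about $h_0$.

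Finally, $g_\pm\le|h-1|+|h_0-1|$. The last claim follows from $\omega(x+y)\le2\omega(x)+2\omega(y)$ and $\omega(|h-1|)\le4(\sqrt h-1)^2$. $\square$

**Proof of Lemma 5.** Each $h\in\mathscr H(A,r)$ is a mixture with $h_0\ge1/2$ and $\varepsilon^2\le2\tau$. Let $\bar g_\pm=g_\pm^{(\tau)}$. Since $\omega$ is convex, Lemma 4 and Jensen's inequality give $\mathbb P\omega(\bar g_\pm)\le K\tau$. The function $\bar g_\pm$ equals its maximum on an interval of length $\tau$. So $\bar g_\pm\le K$, and therefore $\|\bar g_\pm\|^2\le K\tau$.

Put $z_\pm=\log(1+g_\pm)-\log(1+\bar g_\pm)$. The map $(x,y_+,y_-)\mapsto\log(x+e^{y_+}+e^{y_-}-2)$ has partial derivatives in $[0,2]$ on $[1/2,\infty)\times[0,\infty)^2$. So $\log h$ is a $C$-Lipschitz function of the five coordinates $h_0-1$, $\bar g_\pm$ and $z_\pm$.

We use the vector contraction inequality of Maurer [18]. It states that if $|\xi_i(s)-\xi_i(t)|\le|\phi_i(s)-\phi_i(t)|_2$ for all $i,s,t$, then
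$$E\sup_s\sum_i\epsilon_i\xi_i(s)\le\sqrt2\,E\sup_s\sum_{i,k}\epsilon_{ik}\phi_{ik}(s).$$
After symmetrization, it therefore suffices to bound $E\sup|R(\cdot)|$ for each coordinate and to multiply by $C\sqrt n$.

For the first coordinate, fix $s\in S_0$. Then
$$\sup_{t\in\Theta_0}|R(\ddot L_t)|\le|R(\ddot L_s)|+\int_{\Theta_0}|R(\partial_t^3L_t)|\,dt.$$
So (B) and Lemma 4 give $E\sup|R(h_0-1)|\le K\sqrt\tau$.

For the censored coordinates, Lemmas 2(iii) and 3 give
$$E\sup|R(\bar g_\pm)|\le K\sqrt{\tau\mathcal N(A,\tau)}\le K\sqrt{\tau\{\mathcal N(A,1/n)+\log r\}}.$$

The function $z_+$ vanishes off $(1-\tau,1)$ and is monotone on that interval. There $(1-u)g_+(u)\le\int_{1-\tau}^1g_+\le K\tau$. Hence $|z_+|\le Kk$ on $\{2^{-k}\tau\le1-u<2^{1-k}\tau\}$, $k\ge1$. Applying Lemma 2(i) on each of these intervals to the positive and negative parts of $z_+$ gives
$$E\sup|R(z_+)|\le K\sum_{k\ge1}k\sqrt{2^{-k}\tau}\le K\sqrt\tau.$$
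The same bound holds for $z_-$. $\square$

**Proof of Lemma 6.** Mason and van Zwet [17] construct the uniform empirical process $\alpha_n$ and Brownian bridges $B_n$ on one space so that, for $0\le\nu<1/2$,
$$\sup_{1/n\le s\le1}\frac{n^\nu|\alpha_n(s)-B_n(s)|}{s^{1/2-\nu}}=O_P(1),$$
with the same bound at the other end point. For $s\le1/n$, both processes are uniformly $O_P(n^{-1/2})$.

Take $\nu=1/4$ and change time by the distribution function of $Q$. After enlarging the space, the resulting bridge can be written as $B(a)=W(a\sqrt{h^*})-(Qa)W(\sqrt{h^*})$. Let $Z=\sqrt n(\mathbb P_n-Q)$. Then there is $V_n=O_P(1)$ such that, for every interval $I$ with $0$ or $1$ as an end point,
$$\sqrt n|Z(I)-B(I)|\le V_n\{1+nQ(I)\}^{1/4},\qquad\sqrt n|Z(I)|\le V_n\{1+nQ(I)\}^{3/4}.\tag{7.1}$$
The second bound follows from the first by Brownian scaling and the law of the iterated logarithm.

Let $a=a_\theta$ and $a'=a_\eta$ with $\theta,\eta$ in the core. The definition of $\Delta$ gives
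$$Qa^2\le4,\qquad Qa\le\gamma+2\Delta,\qquad|Q(aa')-\langle a,a'\rangle|\le3\Delta.$$
Apply (7.1) to the level sets of the monotone function $a$, using $Q(a>y)\le4/y^2$. This gives
$$|Z(a)-B(a)|\le\frac{V_n}{\sqrt n}\int_0^{\gamma\sqrt n}(1+4n/y^2)^{1/4}\,dy\le CV_n\sqrt\gamma.$$
By Lemma 2, $\max_\theta|W(a_\theta(\sqrt{h^*}-1))|=O_P(\Delta\sqrt N)$. This proves (4.4).

If $\theta$ and $\eta$ are on the same side, then $aa'$ is monotone with $Q(aa')\le4$. So
$$|(\mathbb P_n-Q)(aa')|\le\frac{V_n}n\int_0^{\gamma^2n}(1+4n/y)^{3/4}\,dy\le CV_n\sqrt\gamma.$$
If they are on opposite sides, then on each half of $(0,1)$ one of $a,a'$ is at most $2\gamma$. So $aa'\le2\gamma(a+a')$. Since $\mathbb P_na^2=O_P(1)$ uniformly, both $\mathbb P_n(aa')$ and $\mathbb P(aa')$ are $O_P(\gamma)$. This proves (4.5).

For upper $\theta$, the difference $a_\theta-b_\theta$ vanishes off $(1-1/n,1)$. On that interval, monotonicity gives $|a_\theta-b_\theta|(u)\le\gamma/\{\sqrt n(1-u)\}$. Put $Y_i=n\{U_i\wedge(1-U_i)\}$. The left side of (4.6) is then at most $\gamma\sum_iY_i^{-1}1\{Y_i<1\}$. When $h^*\le2$, both the number of nonzero terms and the largest term are $O_P(1)$. $\square$

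**Proof of Theorem 5.** We treat the null and the alternative together. Let $v=\epsilon\sum_{j\le m}a_j$, and let $Q$ have density $1+(v-\mathbb Pv)/\sqrt n$. For (i), take $\epsilon=0$. For (ii), take $\epsilon^2=15(r_n\vee1)/N$, so that $\epsilon\sqrt{\log N}\to0$. By (5.3) and (5.4), a sample from $Q$ is then within total variation distance $o(1)$ of a sample from some $f_n\in\mathscr F_n$ with $nd^2(f_n,f_0)\ge r_n$.

We may enlarge $A_n$ so that (3.1) also holds for $\Lambda_n'$. Since $Q$ has density at most $2$, it suffices to consider $\theta\in A_n$. In this proof, $\gamma=(\log N)^{-20}$.

*Points in the core.* Put $M=\max_{\theta\in A_n(\gamma)}W(a_\theta)$. By Lemma 2(ii) and Gaussian concentration, $P(M>C+x)\le Ne^{-x^2/2}$ for $x\ge0$. Taking every $\lceil\log_2N\rceil$-th of $a_1,\dots,a_m$ gives $N^{1-o(1)}$ variables with correlations at most $1/N$. With Slepian's inequality, these facts yield
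$$M/\sqrt{2\log N}\to1\ \text{in probability},\qquad EM\le C\sqrt{\log N}.\tag{7.2}$$

Write $1-p+pL_\theta=1+t(b_\theta-\mathbb Pa_\theta)/\sqrt n$, where $p=t\,\mathbb Pa_\theta/\sqrt n$. Lemma 6 applies with $\Delta\le N^{-19}$. As in (4.7), uniformly over the core and over $0\le t\le\log N$,
$$\ell(1-p+pL_\theta)=t\{W(a_\theta)+\operatorname{cov}_{\mathbb P}(v,a_\theta)\}-t^2/2+o_P(1).$$
For upper $\theta$, the covariance is at most $4\epsilon$ by Lemma 1 and (2.1). For lower $\theta$ it is nonpositive, since $v$ and $a_\theta$ are monotone in opposite directions. With probability tending to one, the right side is negative at $t=\log N$ for all $\theta$, so concavity excludes larger $t$. Since $\epsilon M=o_P(1)$, the supremum over the core is at most $M^2/2+o_P(1)$. Equality holds when $\epsilon=0$.

*Points outside the core.* Let $A'=A_n\setminus A_n(\gamma)$, so that $\mathcal N(A',1/n)=O(\log\log N)$ by (4.1). For $h\in\mathscr H(A',r)$ with $2\le r<2n$,
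$$nQ\log h\le-(1-\mathbb Pv/\sqrt n)D(h)+\sqrt n\,\langle v,(h_0-1)+g_-+g_+\rangle.$$
We bound the three parts of the last term.

By Lemma 4 and (4.2) at level $N^{-20}$, the part $h_0-1$ contributes at most $K\sqrt rN^{-9}$. The same bound holds for $g_-$, because $\langle v,g_-\rangle\le\mathbb Pv\,\mathbb Pg_-$.

Since $v$ is constant on $(1-1/n,1)$, we may replace $g_+$ by $g_+^{(1/n)}$. By Lemmas 3 and 5, $\sqrt n\|g_+^{(1/n)}\|\le Kr$. Lemma 2(iii) and (4.3) then bound its contribution by $KrN^{-18}$.

Hence, for large $n$, $nQ\log h\le-\frac34D(h)+r/8$ on $\mathscr H(A',r)$. This is at most $-r/4$ when $D(h)>r/2$. Since Lemma 5 holds under $Q$, the proof of Theorem 2 applies and gives $\Lambda(A')=O_P(\log\log N)$.

*Conclusion.* Under $H_0$ we have $\Lambda_n'=M^2/2+o_P(1)$, and (i) follows from (7.2). Under the alternative, $\Lambda_n'\le M^2/2+o_P(1)$, and $M$ has the same law.

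A maximum $M$ of standard normal variables satisfies $P(|M-x|\le s)\le4s(EM+1)$ for all $x$ and $s>0$ (Chernozhukov, Chetverikov and Kato [5]). By (7.2), $M^2/2$ therefore falls in any given interval of length $o(1)$ with probability $o(1)$. So the power exceeds the size by at most $o(1)$. $\square$

**Proof of Proposition 1.** Condition (A) is classical in both cases [14].

For an exponential family, $e^{\theta x}\le e^{\delta|x|}(e^{\theta_-x}+e^{\theta_+x})$ on $\Theta_0$. So (B) holds with $F=K(1+|x|)^3e^{\delta|x|}$ and $\delta$ small.

For (C), let $k=|S_0|$ and divide the sample space into $2k+1$ intervals of positive measure. Choose a nonzero $\psi$, constant on each interval, such that $\Psi(\theta)=\int\psi\varphi_\theta$ and its derivative vanish on $S_0$. This imposes only $2k$ linear conditions. The Laplace transform of a nonzero signed measure with at most $2k$ sign changes has at most $2k$ zeros, counted with multiplicity [14]. Hence $\Psi-c$ has at most $2k$ zeros for every constant $c$.

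Taking $c=0$ shows that the zeros on $S_0$ are exactly double and that there are no others. After a change of sign, $\Psi\ge0$. For small $c>0$, the function $\Psi-c$ has two zeros near each point of $S_0$, so $\Psi\ge c$ outside the small intervals that they bound. A multiple of $\psi$ therefore satisfies (C).

For a location family, let
$$\Psi(\theta)=\prod_{s\in S_0}\Big\{1-\frac{\sin b(\theta-s)}{b(\theta-s)}\Big\}=\int e^{it\theta}\,d\lambda(t),$$
where $\lambda$ is a finite complex measure on $[-kb,kb]$. For small $b>0$, the characteristic function $\hat\varphi$ of the kernel does not vanish on this interval. The bounded function $\psi(x)=\operatorname{Re}\int e^{itx}\hat\varphi(t)^{-1}\,d\lambda(t)$ satisfies $\int\psi\varphi_\theta=\Psi(\theta)$. A multiple of it satisfies (C). $\square$
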